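\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\re}{Re}

\title{Third Order Is Enough:\\ Exact Speed Limits for Langevin Dynamics of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order Langevin dynamics attach a velocity, an acceleration and further auxiliary variables to the data. Under critical damping, the dynamics of order $n$ reach a standard Gaussian at rate $\sqrt{2n-3}$, which suggests that every added variable helps. We determine exactly what these variables can do for Gaussian equilibria. We allow any order, time-dependent or random coefficients, and momentum refreshments, so that generalized Langevin thermostats and Hamiltonian Monte Carlo are included. The transition kernels attainable in time $T$ are classified by an explicit family of entire functions of exponential type $T$, and third-order dynamics reproduce all of them to arbitrary accuracy in the same time. We then find the optimal worst-case convergence rate at every order and every condition number $\kappa$. It is elementary at order two, strictly larger at order three, where it is an elliptic integral, and the same at all higher orders. For large $\kappa$, the best possible gain over critically damped second-order dynamics is the factor $1+2/(\pi\sqrt\kappa)+O(1/\kappa)$. These speed limits also bind on smooth strongly log-concave targets, and the advantage of third order survives small non-Gaussian perturbations, uniformly in the dimension.
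\end{abstract}

\section{Introduction}

Diffusion models and Markov chain samplers both rely on a stochastic process that forgets its starting point. A popular way to redesign this process is to add auxiliary variables. Critically-damped Langevin dynamics add a velocity \cite{cld}, third-order dynamics add an acceleration \cite{mou,hold,told}, and higher-order Langevin dynamics (HOLD) continue the chain. Sterling, Gueli, El-Laham and Bugallo \cite{source} derived the critically damped parameters at every order $n$, a method they call HOLD++, and proved that these parameters maximize the decay rate at fixed friction. When the velocity is the time derivative of the data, their rate is $\sqrt{2n-3}$.

This leaves open the two questions behind the whole construction. What can dynamics of order $n$ do that dynamics of lower order cannot? And which dynamics are the fastest of all? The rate $\sqrt{2n-3}$ refers to an equilibrium with one exactly known variance. For such an equilibrium the second question is degenerate, because a frictionless quarter period already erases the initial position. The questions have content when the equilibrium has a range of scales. We therefore consider all equilibria
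\begin{equation}\label{eq:class}
\mathcal N(\bm 0,\bm H^{-1}),\qquad a^2\bm I\preceq\bm H\preceq b^2\bm I,\qquad 0<a<b,\qquad \kappa=b^2/a^2,
\end{equation}
and dynamics whose coefficients may depend on $a$, $b$ and time, but not on $\bm H$. Critical damping at order two has rate $a$ on this class. We answer both questions in this setting. The contributions are the following.
\begin{itemize}
\item The kernels of Langevin dynamics of all orders are classified, and order three is shown to be universal. One time-dependent coupling between velocity and acceleration can imitate any dynamics of any order, for all the equilibria \eqref{eq:class} at once and with no loss of time (Theorem \ref{thm:class}).
\item The optimal worst-case rate $\Lambda_n$ is found at every order (Theorems \ref{thm:two} and \ref{thm:three}). It satisfies
\[
a<\Lambda_2<\Lambda_3=\Lambda_4=\Lambda_5=\cdots,\qquad \Lambda_2=\frac{a+b}{\pi}\arccosh\Big(\sec\frac{\pi a}{a+b}\Big),
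\]
and $\Lambda_3$ is the elliptic integral \eqref{eq:L3}. The lower bound $e^{-\Lambda_nT}$ on the error holds at every horizon $T$, with no prefactor.
\item A conservation law is proven. For any constant coefficients, the convergence rate, integrated over the standard deviation of the equilibrium, is at most $\pi/2$. Ordinary second-order dynamics attain equality (Corollary \ref{cor:area}).
\item The separation between orders two and three is extended to non-Gaussian targets near the class \eqref{eq:class}, in every dimension (Corollary \ref{cor:robust}).
\end{itemize}
Section \ref{sec:related} reviews earlier work and Section \ref{sec:simple} solves the second-order problem. Section \ref{sec:methods} introduces general orders and states the classification. Section \ref{sec:opt} derives the optimal rate from it, and Section \ref{sec:univ} constructs the third-order dynamics. Section \ref{sec:cons} collects consequences and Section \ref{sec:concl} concludes.

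\section{Related Works}\label{sec:related}

The closest speed limits come from the theory of lifts. Eberle and L\"orler \cite{el} show that a second-order lift improves the relaxation time of a reversible diffusion by at most a square root. Brigati, L\"orler and Wang \cite{blw} observe that third-order dynamics are such a lift. In our notation, they deduce that a decay estimate $Ce^{-\lambda t}$ for a time-homogeneous lift forces $\lambda\le(1+\log C)a$. Since $C$ is free, this does not bound the asymptotic rate, and HOLD++ shows that no such bound exists for a single target. For second-order dynamics with constant friction, the optimal Gaussian exponent $a$ is classical; see \cite[Appendix B]{bourabee} for a sharp total variation form. Rates of order $a$ for general convex potentials are proven in \cite{clw,fll}. The works \cite{lnp,gm} solve a different problem, in which the drift is designed for one known covariance matrix.

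Many specific schemes have been tuned on the class \eqref{eq:class}. Ceriotti, Bussi and Parrinello \cite{cbp} optimize high-order thermostats numerically. Hamiltonian Monte Carlo (HMC) has been studied with random \cite{rhmc} and Chebyshev \cite{ww} integration times, and with partial refreshment \cite{horowitz,gouraud,jiang}. The periodic scheme that attains $\Lambda_2$ is not new. It is partially refreshed HMC, whose constant parameters were optimized for Gaussians by Gouraud, Le Bris, Majka and Monmarch\'e \cite{gouraud}. We prove that no second-order schedule has a better rate, that a third-order schedule does, and that nothing of higher order improves on the latter.

Our tools have earlier sources. The telegraph representation in Section \ref{sec:simple} goes back to Kac \cite{kac}, and related extremal problems for positive-definite bandlimited functions were solved by Logan \cite{logan}. The degree reduction in Section \ref{sec:univ} is a real three-dimensional form of the recursion used in pulse design \cite{slr} and quantum signal processing \cite{lyc,gslw}. We also use Levitan's periodization of entire functions \cite{achieser} and the standard discretization of logarithmic potentials \cite{st}. To our knowledge, the correspondence between Langevin dynamics and quantum signal processing, and the classification and optimality theorems below, are new.

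\section{The Simple Case, $n=2$}\label{sec:simple}

Let the target be $\rho_U\propto e^{-U}$ on $\R^h$. Second-order Langevin dynamics are
\[
d\bm q_t=\bm p_t\,dt,\qquad d\bm p_t=-\nabla U(\bm q_t)\,dt-\xi(t)\bm p_t\,dt+\sqrt{2\xi(t)}\,d\bm w_t,\qquad \bm p_0\sim\mathcal N(\bm 0,\bm I),
\]
with a piecewise continuous friction $\xi\ge0$ on $[0,T]$. The equation $d\bm q_t=\bm p_tdt$ and the unit variance of the velocity fix the unit of time. At finitely many times we also allow a \emph{kick} $\bm p\gets\eta\bm p+\sqrt{1-\eta^2}\,\bm\epsilon$, where $\eta\in[-1,1]$ and $\bm\epsilon$ is a fresh standard Gaussian. The friction and the kicks form a \emph{schedule}. It may be random, independently of the initial state and the noise. A \emph{flight} is an interval of pure Hamiltonian motion. Two equal flights, each followed by the kick $\bm p\gets-\bm p$, return the state to where it was. A schedule can therefore \emph{idle} for any length of time.

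Take $U(\bm q)=\frac12\bm q^T\bm H\bm q$ and an eigendirection of $\bm H$ with eigenvalue $\omega^2$. Between kicks, the means of $\tilde q=\omega q$ and $p$ satisfy
\begin{equation}\label{eq:two}
\tilde q'=\omega p,\qquad p'=-\omega\tilde q-\xi(t)p,
\end{equation}
and a kick multiplies $p$ by $\eta$. The \emph{response} $c(\omega)$ is the value $\tilde q(T)$ reached from $(\tilde q,p)=(1,0)$, averaged over the schedule if it is random. Thus $\E[q_T\mid q_0]=c(\omega)q_0$. The best worst-case error is
\[
\cE_2(T)=\inf_{\text{schedules}}\ \max_{a\le\omega\le b}|c(\omega)|.
\]

\begin{lemma}\label{lem:kac}
The second-order responses with horizon $T$ are exactly the functions $c(\omega)=\E\cos(\omega S)$, where $S$ is a random variable with $|S|\le T$.
\end{lemma}

\begin{proof}
Put $z_\pm=(\tilde q\mp ip)/2$. Then \eqref{eq:two} reads $z_\pm'=\pm i\omega z_\pm+\frac\xi2(z_\mp-z_\pm)$ with $z_\pm(0)=\frac12$, and a kick replaces $z_\pm$ by $\frac{1+\eta}2z_\pm+\frac{1-\eta}2z_\mp$. Let $s_t\in\{\pm1\}$ start from the uniform law, flip at rate $\xi(t)/2$, and flip with probability $(1-\eta)/2$ at each kick. With $S_t=\int_0^ts_r\,dr$, the functions $\E[e^{i\omega S_t}\mathbf 1\{s_t=\pm1\}]$ solve the same equations. Hence $c=z_+(T)+z_-(T)=\E e^{i\omega S_T}$, and $S_T$ is symmetric. Conversely, given $S$, fly for time $|S|$ and then idle.
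\end{proof}

We write $z=x+iy$ for complex frequencies, and use the following maximum principle \cite[Theorems 2.3.1 and 3.6.9]{ransford}. Let $A\subsetneq\R$ be closed and contain an interval. If a subharmonic function on $\C\setminus A$ is bounded above and has upper limit at most $K$ at every point of $A$, then it is at most $K$ everywhere. If it also equals $K$ at some point of $\C\setminus A$, it is constant.

\begin{theorem}\label{thm:two}
Let $\tau=\pi/(a+b)$ and $\Lambda_2=\tau^{-1}\arccosh(\sec a\tau)$. There is $K=K(a,b)$ such that for all $T>0$,
\[
e^{-\Lambda_2T}\le\cE_2(T)\le(2+T)^Ke^{-\Lambda_2T}.
\]
\end{theorem}

\begin{proof}
Let $c$ be a response, $\varepsilon=\max_{[a,b]}|c|$, $v=T^{-1}\log|c|$ and $\ell=a+b$. By Lemma \ref{lem:kac}, $v$ is even and subharmonic, $v(0)=0$, and
\begin{equation}\label{eq:ridge}
v(x+iy)\le v(iy)\le|y|.
\end{equation}
On the strip $0\le x\le\ell$ define $w(z)=\max\{v(z),v(z-\ell)\}$. By \eqref{eq:ridge}, $w$ equals $v(iy)$ on both edges. It therefore extends to an $\ell$-periodic function with $e^w$ continuous. This extension is subharmonic inside each strip. Near the imaginary axis $w\ge v$, with equality on the axis, so the sub-mean inequality holds on the edges as well. Thus $w$ is subharmonic on $\C$. Moreover $w\le|y|$, $w(0)=0$, and $w\le T^{-1}\log\varepsilon$ on $A_2=[a,b]+\ell\Z$, because $[a,b]-\ell=[-b,-a]$.

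Let $g(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $\C\setminus[-1,1]$, and set
\begin{equation}\label{eq:u2}
u_2(z)=\frac1\tau\,g\Big(\frac{\cos\tau z}{\cos\tau a}\Big)-\Lambda_2 .
\end{equation}
The argument of $g$ lies in $[-1,1]$ exactly when $z\in A_2$. So $u_2$ is continuous and subharmonic, is harmonic off $A_2$, and equals $-\Lambda_2$ on $A_2$. Also $u_2-|y|$ is bounded, and $u_2\le u_2(0)=0$ on $\R$. The maximum principle gives $w-u_2\le T^{-1}\log\varepsilon+\Lambda_2$ everywhere. At $z=0$ this is $\varepsilon\ge e^{-\Lambda_2T}$.

For the upper bound, repeat $N=\lfloor T/\tau\rfloor$ times a flight of length $\tau$ and a kick with $\eta=e^{-2\Lambda_2\tau}$, and then idle. One period has a matrix $\bm M$ with $M_{11}=\cos\omega\tau$, determinant $\eta$ and trace $2\sqrt\eta\,\zeta$, where $\zeta=\cos\omega\tau/\cos a\tau$. By the Cayley--Hamilton theorem, for $N\ge1$,
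\[
c(\omega)=(\bm M^N)_{11}=\eta^{N/2}\big[U_{N-1}(\zeta)\,\eta^{-1/2}\cos\omega\tau-U_{N-2}(\zeta)\big],
\]
where $U_k$ are the Chebyshev polynomials of the second kind. On $[a,b]$ we have $|\zeta|\le1$ and $\eta^{-1/2}|\cos\omega\tau|\le2$. Hence $|c|\le3Ne^{-\Lambda_2N\tau}$ there. For $N=0$, use $|c|\le1$.
\end{proof}

Since $\arccosh(\sec\theta)=\int_0^\theta\sec t\,dt>\theta$, we have $\Lambda_2>a$. The obstruction in the proof is \eqref{eq:ridge}, and one more variable removes it.

\section{Methods}\label{sec:methods}

We now use $n-1$ auxiliary variables $\bm p=(\bm p^{(1)},\dots,\bm p^{(n-1)})$, each in $\R^h$. Matrices of size $n-1$ act on $\bm p$ through their Kronecker product with $\bm I_h$.

\begin{definition}
A schedule of order $n$ and horizon $T$ consists of a piecewise continuous matrix $\bm B(t)\in\R^{(n-1)\times(n-1)}$ on $[0,T]$ with $\bm B+\bm B^T\preceq\bm 0$, and finitely many kicks with real matrices $\bm R$ satisfying $\|\bm R\|\le1$. It may be random as before. Starting from $\bm p_0\sim\mathcal N(\bm0,\bm I)$, the dynamics are
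\[
d\bm q_t=\bm p^{(1)}_tdt,\qquad d\bm p_t=-\bm e_1\otimes\nabla U(\bm q_t)\,dt+\bm B\bm p_t\,dt+(-\bm B-\bm B^T)^{1/2}d\bm w_t,
\]
and a kick is the update $\bm p\gets\bm R\bm p+(\bm I-\bm R\bm R^T)^{1/2}\bm\epsilon$.
\end{definition}

These dynamics preserve $\rho_U\otimes\mathcal N(\bm0,\bm I)$. For a Gaussian target, the mean of $(\tilde q,p^{(1)},\dots,p^{(n-1)})$ in an eigendirection evolves with the drift matrix
\[
\bm F(\omega,t)=\omega(\bm E_{1,2}-\bm E_{2,1})+\big(0\oplus\bm B(t)\big),
\]
where $\bm E_{i,j}$ are the matrix units, and is multiplied by $1\oplus\bm R$ at a kick. The HOLD matrix of \cite{source} is the case in which $\bm B$ is constant and tridiagonal, with $\gamma_1=\omega$. Let $\bm\Phi(\omega)$ be the propagator over $[0,T]$. The response is $c(\omega)=\E\,\Phi_{11}(\omega)$, and $\cE_n(T)$ is the infimum of $\max_{[a,b]}|c|$ over schedules of order $n$. Extra variables can be left uncoupled, so $\cE_{n+1}\le\cE_n$.

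For a deterministic schedule, the response determines the whole transition kernel of the position. As in \cite[Theorem 1]{source}, the covariance satisfies $\bm\Sigma_T-\bm I=\bm\Phi(\bm\Sigma_0-\bm I)\bm\Phi^T$, an identity that kicks also respect. Taking $\bm\Sigma_0=\bm I-\bm E_{1,1}$ gives
\[
\bm q_T\mid\bm q_0\sim\mathcal N\big(\bm C\bm q_0,\ (\bm I-\bm C^2)\bm H^{-1}\big),\qquad\bm C=c(\bm H^{1/2}).
\]
Consequently $\|\bm C\|$ is the Wasserstein contraction coefficient of the kernel. By Mehler's formula it is also the norm of the kernel on mean-zero functions in $L^2(\rho_U)$. For a random schedule, testing on linear functions shows that $\|\bm C\|$ is a lower bound for both quantities. All our upper bounds on $\cE_n$ use deterministic schedules, so Theorems \ref{thm:two} and \ref{thm:three} hold for either notion of error.

\begin{definition}
$\cC_T$ is the set of even entire functions $c$, real on $\R$, such that for all real $x,y$,
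\[
\textup{(C1)}\quad|c(x+iy)|\le e^{T|y|},\qquad\qquad\textup{(C2)}\quad c(iy)\ge1 .
\]
\end{definition}

The two conditions force $c(0)=1$. Imaginary frequencies correspond to inverted potentials, so (C2) says that damping cannot pull a particle towards the top of a hill.

\begin{theorem}\label{thm:class}
\textup{(i)} The response of every schedule of horizon $T$, of any order, belongs to $\cC_T$.

\textup{(ii)} Every $c\in\cC_T$ is a locally uniform limit of responses of deterministic third-order schedules of horizon $T$. These can be taken without kicks and of the form
\[
\bm F(\omega,t)=\begin{bmatrix}0&\omega&0\\-\omega&0&\gamma_2(t)\\0&-\gamma_2(t)&0\end{bmatrix},
\]
with $\gamma_2$ piecewise constant.
\end{theorem}

\begin{proof}[Proof of \textup{(i)}]
Averaging preserves $\cC_T$, so assume that the schedule is deterministic. The propagator is entire in $\omega$ and real for real $\omega$. Conjugation by $\operatorname{diag}(-1,1,\dots,1)$ changes $\omega$ to $-\omega$, so $c$ is even. For $\omega=x+iy$,
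\[
\bm F+\bm F^*=2iy(\bm E_{1,2}-\bm E_{2,1})+\big(0\oplus(\bm B+\bm B^T)\big)\preceq2|y|\bm I .
\]
Kicks are contractions, so $\|\bm\Phi\|\le e^{T|y|}$, which gives (C1). For $\omega=iy$, the solution starting at $\bm e_1$ has the form $(\tilde q,i\bm r)$ with $\tilde q$ and $\bm r$ real, and
\[
\tilde q'=-yr_1,\qquad\bm r'=-y\tilde q\,\bm e_1+\bm B\bm r,\qquad(\tilde q^2-|\bm r|^2)'=-2\bm r^T\bm B\bm r\ge0 .
\]
Kicks fix $\tilde q$ and do not increase $|\bm r|$. Hence $\tilde q^2\ge1$ at all times. As $\tilde q$ is continuous and starts at $1$, (C2) follows.
\end{proof}

Part (ii) is proven in Section \ref{sec:univ}. Its dynamics need no friction, since the two initial auxiliary variables supply all the randomness.

\section{Optimality of Third-Order Dynamics}\label{sec:opt}

Theorem \ref{thm:class} turns the design of Langevin dynamics into a convex problem that does not involve the order:
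\begin{equation}\label{eq:reduce}
\cE_n(T)=\inf_{c\in\cC_T}\ \max_{a\le\omega\le b}|c(\omega)|\qquad\text{for every }n\ge3 .
\end{equation}
To solve it, define for $d>b$
\[
\varphi(x)=x\sqrt{\frac{|d^2-x^2|}{|a^2-x^2|\,|b^2-x^2|}},
\]
and fix $d$ and $\Lambda_3$ by
\begin{equation}\label{eq:L3}
\Lambda_3=\int_0^a\varphi(x)\,dx=\int_b^d\varphi(x)\,dx .
\end{equation}
Exactly one $d$ makes the integrals equal. Indeed, divide both by $\sqrt{d^2-b^2}$ and let $d$ run from $b$ to $\infty$. The first quotient decreases continuously from $\infty$, and the second increases continuously from $0$ to $\infty$.

\begin{theorem}\label{thm:three}
There is $K=K(a,b)$ such that for all $n\ge3$ and $T>0$,
\[
e^{-\Lambda_3T}\le\cE_n(T)=\cE_3(T)\le(2+T)^Ke^{-\Lambda_3T}.
\]
Moreover, $\Lambda_3>\Lambda_2$ for every $\kappa\in(1,\infty)$.
\end{theorem}

The proof compares $T^{-1}\log|c|$ with an explicit potential. Let $A=[a,b]\cup[d,\infty)$, let $\nu$ be the measure with density $\varphi/\pi$ on $A$, and put
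\[
u_3(z)=\int_A\log\Big|1-\frac{z^2}{t^2}\Big|\,d\nu(t).
\]

\begin{lemma}\label{lem:pot}
The function $u_3$ is continuous on $\C$ and harmonic off $A\cup(-A)$. It equals $-\Lambda_3$ on $\pm[a,b]$, and it vanishes at $0$ and on $\pm[d,\infty)$. Furthermore, $|y|-\Lambda_3\le u_3(x+iy)\le|y|$.
\end{lemma}

\begin{proof}
The density $\varphi$ is bounded at infinity and locally in $L^{3/2}$, which gives continuity. Harmonicity off the support and $u_3(0)=0$ are immediate. With principal square roots, let
\[
\Psi(\mu)=\frac{\sqrt{d^2-\mu}}{\sqrt{a^2-\mu}\,\sqrt{b^2-\mu}} .
\]
Its boundary values from above are $|\Psi|$ on $(-\infty,a^2)$, $-|\Psi|$ on $(b^2,d^2)$, and $i|\Psi|$ on $(a^2,b^2)\cup(d^2,\infty)$. Those from below are their conjugates. The singularities are integrable and $\Psi=O(|\mu|^{-1/2})$ at infinity. Since $\varphi(t)=t|\Psi(t^2)|$, Cauchy's formula gives $\Psi(\mu)=2\int(t^2-\mu)^{-1}d\nu(t)$.

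In the upper half-plane $u_3=\re\Theta$, where $\Theta(z)=\int\log(1-z^2/t^2)\,d\nu(t)$, and therefore $\Theta'(z)=-z\Psi(z^2)$. Along the positive axis, the derivative of $u_3$ is thus $-\varphi$ on $(0,a)$, zero inside $A$, and $\varphi$ on $(b,d)$. By \eqref{eq:L3}, $u_3$ takes the stated values and $-\Lambda_3\le u_3\le0$ on $\R$. Finally, $\Theta'(z)=-i+O(|z|^{-2})$ at infinity. So $u_3-y$ is bounded and harmonic in the upper half-plane, and lies between the bounds of its boundary values. The lower half-plane follows by symmetry.
\end{proof}

\begin{lemma}\label{lem:zeros}
There is $K_1=K_1(a,b)$ such that for each $T\ge2$, some $c\in\cC_{T+K_1\log T}$ satisfies $|c|\le e^{-\Lambda_3T}$ on $[a,b]$.
\end{lemma}

Lemma \ref{lem:zeros} is proven in Appendix \ref{app:zeros}, by placing the zeros of $c$ according to $T\nu$.

\begin{proof}[Proof of Theorem \ref{thm:three}]
We first record a rigidity property. Let $v$ be subharmonic on $\C$, with $e^v$ continuous and $v-|y|$ bounded above. Suppose that
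\begin{equation}\label{eq:rigid}
v(0)=0,\qquad v\le0\ \text{ on }\R,\qquad v\le-\Lambda_3\ \text{ on }\pm[a,b].
\end{equation}
By Lemma \ref{lem:pot}, $v-u_3$ is subharmonic off $A\cup(-A)$, bounded above, nonpositive on $A\cup(-A)$, and zero at the origin. The maximum principle and continuity give $v=u_3$ on $\C$.

If some $c\in\cC_T$ had $\max_{[a,b]}|c|<e^{-\Lambda_3T}$, then $v=T^{-1}\log|c|$ would satisfy \eqref{eq:rigid} and differ from $u_3$ on $[a,b]$. With \eqref{eq:reduce}, this proves the lower bound. For large $T$, the upper bound follows from \eqref{eq:reduce} and Lemma \ref{lem:zeros} applied at $T-K_1\log T$. For bounded $T$ it follows from $\cE_3\le1$ by increasing $K$.

Finally, if $\Lambda_2\ge\Lambda_3$, then the function $u_2$ of \eqref{eq:u2} satisfies \eqref{eq:rigid}, so $u_2=u_3$. This is impossible, because $u_3$ vanishes on $[d,\infty)$ while $u_2=-\Lambda_2$ on $[a,b]+(a+b)\Z$.
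\end{proof}

The next lemma, proven in Appendix \ref{app:asym}, measures the gap between the two orders.

\begin{lemma}\label{lem:asym}
As $\kappa\to\infty$,
\[
\frac{\Lambda_2}a=1+\frac{\pi^2}{6\kappa}+O(\kappa^{-3/2}),\qquad\frac{\Lambda_3}a=1+\frac2{\pi\sqrt\kappa}+O(\kappa^{-1}).
\]
Let $\beta_*=1.5088\ldots$ be the positive solution of $\beta\arcsinh\beta=\sqrt{1+\beta^2}$. As $\kappa\downarrow1$,
\[
\frac{\Lambda_2}a\sim\frac2\pi\log\frac1{\kappa-1},\qquad\frac{\Lambda_3}a\sim\frac{\beta_*}2\log\frac1{\kappa-1}.
\]
\end{lemma}

For nearly isotropic equilibria, third order is therefore faster than second order by the factor $\pi\beta_*/4\approx1.185$. For ill-conditioned equilibria, critical damping at order two is asymptotically optimal among all orders and schedules.

\section{Universality of Third Order}\label{sec:univ}

This section proves Theorem \ref{thm:class}(ii). We first realize polynomial responses exactly, and then approximate the rest of $\cC_T$. A \emph{rotation kick} is a third-order kick with $\bm R\in SO(2)$.

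\subsection{From Polynomials to Schedules}

Two auxiliary variables suffice because a nonnegative real polynomial is a sum of two squares.

\begin{lemma}\label{lem:qsp}
Let $P$ be a real polynomial of degree at most $N$ with $P(1)=1$, $|P|\le1$ on $[-1,1]$, and $|P|\ge1$ on $\R\setminus(-1,1)$. For each $\tau>0$, some third-order schedule made of rotation kicks and at most $N$ flights of length $\tau$ has response $P(\cos\omega\tau)$.
\end{lemma}

\begin{proof}
The polynomial $(1-P^2)/(1-x^2)$ is nonnegative on $\R$. It therefore equals $X^2+Y^2$ for real polynomials $X,Y$ of degree at most $N-1$. With $\theta=\omega\tau$, put
\[
\bm V(\theta)=\big(P(\cos\theta),\ \sin\theta\,X(\cos\theta),\ \sin\theta\,Y(\cos\theta)\big).
\]
Call a vector function $N$-\emph{admissible} if its first component is a real cosine polynomial, its other two are real sine polynomials, all three have degree at most $N$, $|\bm V|\equiv1$, and $\bm V(0)=\bm e_1$. The vector above is $N$-admissible. We show by induction that every $N$-admissible vector is obtained from $\bm e_1$ by rotation kicks and at most $N$ flights. For $N=0$ the vector is $\bm e_1$.

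Let $N\ge1$. Let $\alpha$ be the coefficient of $\cos N\theta$ in $V_1$, and let $\bm\beta\in\R^2$ be that of $\sin N\theta$ in $(V_2,V_3)$. The coefficient of $\cos2N\theta$ in $|\bm V|^2$ is $(\alpha^2-|\bm\beta|^2)/2$, so $|\bm\beta|=|\alpha|$. If $\alpha=0$, then $\bm V$ is already $(N-1)$-admissible. Otherwise, after a rotation kick we may assume that $\bm\beta=(-\alpha,0)$. Then $V_3$ has degree at most $N-1$, and
\[
Z=V_1-iV_2=\sum_{k=1-N}^Nz_ke^{ik\theta},\qquad z_k\in\R,\quad z_N=\alpha .
\]
The coefficient of $e^{i(2N-1)\theta}$ in the identity $|Z|^2+V_3^2=1$ is $\alpha z_{1-N}$, so $z_{1-N}=0$. A flight multiplies $Z$ by $e^{i\theta}$ and fixes $V_3$. The function $e^{-i\theta}Z$ has real coefficients and frequencies between $1-N$ and $N-1$. Undoing one flight thus leaves an $(N-1)$-admissible vector, which completes the induction.
\end{proof}

\subsection{From Entire Functions to Polynomials}

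Periodization gives trigonometric polynomials bounded by one, but it need not preserve (C2). A small added cosine of higher frequency restores this condition.

\begin{lemma}\label{lem:approx}
Let $c\in\cC_T$, $T'>T$ and $\varepsilon\in(0,1)$. For all large integers $M$ there is a real polynomial $P_M$ of degree at most $M$, with $P_M(1)=1$, $|P_M|\le1$ on $[-1,1]$ and $P_M\ge1$ on $[1,\infty)$, such that
\[
P_M\big(\cos(T'z/M)\big)\longrightarrow(1-\varepsilon)c(z)+\varepsilon\cos T'z\qquad\text{locally uniformly on }\C .
\]
\end{lemma}

\begin{proof}
Let $\tau=T'/M$ and $k(x)=\big(\sin(\tau x/2)/(\tau x/2)\big)^2$, so that $\sum_{j\in\Z}k(x+2\pi j/\tau)=1$. Define
\[
f_M(x)=\sum_{j\in\Z}(ck)(x+2\pi j/\tau).
\]
On $\R$ this function is even, real and continuous, with $f_M(0)=1$, $|f_M|\le1$ and $|f_M-c|\le2(1-k)$. The function $ck$ is integrable and has exponential type at most $T+\tau$. By the Paley--Wiener theorem, its Fourier transform vanishes outside $[-T-\tau,T+\tau]$. The Fourier coefficients of $f_M$ are multiples of the samples of this transform on $\tau\Z$. So $f_M$ is a cosine polynomial with frequencies in $\tau\Z\cap[0,T+\tau]$.

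Fix $T''\in(T,T')$ and take $M$ so large that $T+\tau\le T''$. The maximum modulus principle gives $|f_M(x+iy)|\le e^{T''|y|}$. Since $f_M\to c$ on $\R$, Vitali's theorem shows that $f_M\to c$ locally uniformly on $\C$. Define $P_M$ by
\[
P_M(\cos\tau z)=(1-\varepsilon)f_M(z)+\varepsilon\cos T'z .
\]
It remains to check that $P_M(\cosh\tau y)\ge1$ for $y\ge0$. Choose $y_0$, independent of $M$, with $\varepsilon\cosh T'y-e^{T''y}\ge1$ for $y\ge y_0$. This settles the range $y\ge y_0$. The functions $(f_M-c)/z^2$ are entire, and they tend to zero uniformly on $|z|\le y_0$ because they do so on its boundary. Hence (C2) gives, uniformly for $0\le y\le y_0$,
\[
P_M(\cosh\tau y)\ge(1-\varepsilon)\big(1-o(1)y^2\big)+\varepsilon\big(1+\tfrac12T'^2y^2\big),
\]
which is at least $1$ for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}\textup{(ii)}]
Fix $s\in(0,1)$, $T'\in(sT,T)$ and $\varepsilon\in(0,1)$, and apply Lemma \ref{lem:approx} to $c(s\,\cdot)\in\cC_{sT}$. The polynomial $P(x)=P_M(2x^2-1)$ satisfies the hypotheses of Lemma \ref{lem:qsp} with $N=2M$. Flights of length $T'/(2M)$ then give the response $P_M(\cos(T'\omega/M))$ in time at most $T'$. Idle until time $T$, which only uses the rotation kick $-\bm I$.

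Now replace each kick, of angle $\phi$ say, by an interval of length $\delta$ on which $\gamma_2=\phi/\delta$, taking this time from the idle period. As $\delta\to0$, the propagators converge locally uniformly in $\omega$. Letting $M\to\infty$, $\varepsilon\to0$ and $s\to1$ in turn finishes the proof.
\end{proof}

For splitting schemes no limit is needed. A deterministic schedule of any order that alternates kicks with $N$ flights of length $\tau$ has a response that is an even trigonometric polynomial. This response is $P(\cos\omega\tau)$ with $\deg P\le N$. Conditions (C1) and (C2) give the hypotheses of Lemma \ref{lem:qsp} on $[-1,\infty)$. Adding $\pi$ to $\omega\tau$ only inserts sign changes, which preserve $\tilde q^2-|\bm r|^2$, so the proof of (C2) also gives $|P|\ge1$ on $(-\infty,-1]$. Third order thus reproduces the kernel exactly, with at most $N$ flights. The same is true when flights are replaced by leapfrog steps with $b\tau<2$, since after a rescaling of $q$ such a step is a rotation with $\cos\theta=1-\omega^2\tau^2/2$.

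\section{Consequences}\label{sec:cons}

\subsection{Constant Coefficients}

For constant $\bm B$ and no kicks, let $r(\omega)=-\max\re\operatorname{eig}\bm F(\omega)$. This is the rate optimized in \cite{source}.

\begin{corollary}\label{cor:area}
For every order and every constant $\bm B$,
\[
\min_{a\le\omega\le b}r(\omega)\le\Lambda_3\qquad\text{and}\qquad\int_0^\infty r(1/\sigma)\,d\sigma\le\frac\pi2 .
\]
The second bound is an equality for second-order dynamics with any friction $\xi>0$.
\end{corollary}

\begin{proof}
If $r>\lambda>\Lambda_3$ on $[a,b]$, compactness gives $\|e^{T\bm F(\omega)}\|\le Ke^{-\lambda T}$ uniformly there, contrary to Theorem \ref{thm:three}. Next, for $c\in\cC_T$ the function $c(z)e^{iTz}$ is bounded by $1$ in the upper half-plane. By (C2) and the Poisson--Jensen inequality,
\[
-Ty\le\log\big(c(iy)e^{-Ty}\big)\le\frac{2y}\pi\int_0^\infty\frac{\log|c(\omega)|}{\omega^2+y^2}\,d\omega .
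\]
Dividing by $y$ and letting $y\downarrow0$ gives, by monotone convergence,
\[
\int_0^\infty\log\frac1{|c(\omega)|}\,\frac{d\omega}{\omega^2}\le\frac{\pi T}2 .
\]
The responses $c_T$ of the constant dynamics satisfy $\liminf_{T\to\infty}T^{-1}\log(1/|c_T(\omega)|)\ge r(\omega)$. Fatou's lemma and the substitution $\sigma=1/\omega$ give the second bound. At order two we may take $\xi=2$ by scaling. Then $r=1-\sqrt{1-\omega^2}$ for $\omega\le1$ and $r=1$ for $\omega\ge1$, and the two ranges contribute $\pi/2-1$ and $1$.
\end{proof}

Auxiliary variables can therefore only move convergence speed from one scale to another. In particular, HOLD++ has $r(1)=\sqrt{2n-3}$. By Corollary \ref{cor:area} and Lemma \ref{lem:asym}, it can keep even half of this rate on $[1,\sqrt\kappa]$ only if $\kappa-1\le e^{-\Omega(\sqrt n)}$, and no retuning avoids this.

\subsection{Unbounded Condition Number}

Without an upper bound on the frequencies, the optimum is explicit at every horizon.

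\begin{corollary}
For every schedule of any order, $\sup_{\omega\ge a}|c(\omega)|\ge1/\cosh aT$. Equality holds at order two with $\xi(t)=2a\tanh at$.
\end{corollary}

\begin{proof}
Call the supremum $\varepsilon$. The function $f(\zeta)=c(\sqrt{\zeta^2+a^2})$ is entire of exponential type at most $T$, and on $\R$ it is real and bounded by $\varepsilon$. Such a function satisfies $|f(iy)|\le\varepsilon\cosh Ty$ by the Duffin--Schaeffer inequality \cite[Section 6.2]{boas}. Now use $f(ia)=c(0)=1$. For the stated friction, \eqref{eq:two} has the solution $\tilde q(t)=\cos(t\sqrt{\omega^2-a^2})/\cosh at$.
\end{proof}

\subsection{Non-Gaussian Targets}

Our lower bounds hold on any class of targets that contains \eqref{eq:class}, such as all potentials with $a^2\bm I\preceq\nabla^2U\preceq b^2\bm I$. The third-order upper bound is also stable. Let $\mathcal U_\delta$ be the set of $C^2$ potentials, in any dimension, with $\sup_{\bm q}\|\nabla^2U(\bm q)-\bm H\|\le\delta$ for some $\bm H$ as in \eqref{eq:class}.

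\begin{corollary}\label{cor:robust}
For each $\lambda<\Lambda_3$ there are $\delta,T>0$ and a third-order schedule of horizon $T$ whose position kernel $\mathcal K$ satisfies
\[
W_2(\rho\mathcal K^j,\rho_U)\le\sqrt\kappa\,e^{-\lambda jT}\,W_2(\rho,\rho_U)
\]
for all $U\in\mathcal U_\delta$, all initial laws $\rho$ and all $j\ge1$. No such estimate, with any constant prefactor, holds at order two when $\lambda>\Lambda_2$, or at any order when $\lambda>\Lambda_3$.
\end{corollary}

\begin{proof}
By Theorems \ref{thm:class} and \ref{thm:three}, for large $T$ some deterministic third-order schedule has $\varepsilon=\max_{[a,b]}|c|<e^{-\lambda T}$. Run two copies with the same initial auxiliary variables and noise. The difference $\bm\Delta=(\bm H^{1/2}\Delta\bm q,\Delta\bm p)$ solves the linear equation for $\bm H$, perturbed by a term of norm at most $(\delta/a)|\bm\Delta|$. The unperturbed propagators are contractions, so Duhamel's formula and Gr\"onwall's inequality give
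\[
|\bm H^{1/2}\Delta\bm q_T|\le\big(\varepsilon+e^{\delta T/a}-1\big)\,|\bm H^{1/2}\Delta\bm q_0| .
\]
Choose $\delta<a^2$ so that the factor is at most $e^{-\lambda T}$, and iterate. For the last statement, $j$ repetitions separated by the kick $\bm R=\bm0$ form a schedule of horizon $jT$. Take $U$ quadratic and $\rho$ a translate of $\rho_U$, compare means, and apply the lower bounds of Theorems \ref{thm:two} and \ref{thm:three} as $j\to\infty$.
\end{proof}

\subsection{Selective Noising}

Orders two and three also differ qualitatively. By Lemma \ref{lem:kac}, a second-order response satisfies $1-c(2\omega)\le4(1-c(\omega))$. It cannot preserve one mode while erasing the mode at twice the frequency. Third order has no restriction of this kind.

\begin{corollary}
Every continuous $f:[a,b]\to[-1,1]$ is a uniform limit of third-order responses, with horizons allowed to grow.
\end{corollary}

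\begin{proof}
Let $\tau=\pi/b$. Write $f(\omega)=\tilde f(\cos\omega\tau)$ with $\tilde f:[-1,1]\to[-1,1]$ continuous and $\tilde f(1)=1$. The Bernstein polynomials $P$ of $\tilde f$ approximate it uniformly and keep these two properties. If $\deg P\le N$, then $P(x)\ge1-K(x-1)x^N$ on $[1,\infty)$ for some $K$, while $x^M-1\ge(M-N)(x-1)x^N$ there. So for $\varepsilon\in(0,1)$ and large $M$, the polynomial $Q=(1-\varepsilon)P+\varepsilon x^M$ is at least $1$ on $[1,\infty)$. Apply Lemma \ref{lem:qsp} to $Q(2x^2-1)$ with flights of length $\tau/2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For Gaussian equilibria, the hierarchy of Langevin dynamics with auxiliary variables has exactly two levels. Second-order responses are characteristic functions, and the responses of any order $n\ge3$ are dense in $\cC_T$. This yields the optimal convergence rate at every order and condition number. It also shows that the growing rate of HOLD++ is confined to a rapidly shrinking range of variances.

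The results concern momentum updates that are linear and chosen independently of the state, so they do not cover adaptive rules or nonlinear thermostats. The rates are measured per unit of integration time. Order three also gave the best image quality in \cite{source}, but our theorems do not address score learning and are not an explanation of that experiment. Whether $\Lambda_3$ can be attained on all potentials with $a^2\bm I\preceq\nabla^2U\preceq b^2\bm I$ is a question that we leave open.

\appendix

\section{Proof of Lemma \ref{lem:zeros}}\label{app:zeros}

\begin{proof}
For $s>0$ let $t(s)=\inf\{t:T\nu([0,t])\ge s\}$. This function is nondecreasing, is at least $a$, grows linearly, and maps Lebesgue measure to $T\nu$. Define
\[
c_0(z)=\prod_{j\ge1}\Big(1-\frac{z^2}{t(j)^2}\Big).
\]
By monotonicity and Lemma \ref{lem:pot},
\[
\log|c_0(z)|\le\int_0^\infty\log\Big(1+\frac{|z|^2}{t(s)^2}\Big)ds=Tu_3(i|z|)\le T|z|,
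\]
so $c_0$ has exponential type at most $T$.

Fix $x\ge a$. Put $f(s)=\log|1-x^2/t(s)^2|$ and $J=\#\{j\ge1:t(j)<x\}$. For $j\le J$ we have $f(j)\le f$ on $(j-1,j]$, and for $j>J$ we have $f(j)\le f$ on $[j,j+1]$. Summing over $j$,
\[
\log|c_0(x)|\le Tu_3(x)-\int_J^{J+1}f(s)\,ds .
\]
To bound the last term, note that
\[
-f(s)\le\log\frac{t(s)}{|t(s)-x|}\le\log(1+x)+\log^+\frac1{|t(s)-x|}.
\]
The density of $\nu$ is bounded apart from inverse square-root singularities at $a$ and $b$. So there is $K_0=K_0(a,b)\ge1$ with $\nu([x-\delta,x+\delta])\le K_0\sqrt\delta$ for all $x$ and all $\delta\le1$. The layer-cake formula gives
\[
\int_J^{J+1}\log^+\frac1{|t(s)-x|}\,ds\le\int_0^\infty\min\{1,K_0Te^{-\lambda/2}\}\,d\lambda=2\log(eK_0T).
\]
Hence $|c_0(x)|\le(eK_0T)^2(1+x)e^{Tu_3(x)}$ for $x\ge a$.

Let $k$ be the least integer with $2^k\ge(1+a)(eK_0T)^2$, and set
\[
c(z)=c_0(z)\Big(\frac{\sin(2z/a)}{2z/a}\Big)^k .
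\]
For $x\ge a$ the new factor has modulus at most $2^{-k}a/x$, and $(1+x)a/x\le1+a$. Therefore $|c(x)|\le e^{Tu_3(x)}$ for $x\ge a$. This bound is at most $1$, and it equals $e^{-\Lambda_3T}$ on $[a,b]$. For $|x|\le a$, every factor of $c$ has modulus at most $1$.

So $c$ is even, real and bounded by $1$ on $\R$, and has exponential type at most $T+2k/a$. The Phragm\'en--Lindel\"of theorem \cite[Section 6.2]{boas} gives (C1) with this type. On the imaginary axis every factor is at least $1$, which gives (C2). Finally, $2k/a\le K_1\log T$ for a suitable $K_1$ and all $T\ge2$.
\end{proof}

\section{Proof of Lemma \ref{lem:asym}}\label{app:asym}

\begin{proof}
By scaling, take $a=1$ and $b^2=\kappa$. With $\theta=\pi/(1+\sqrt\kappa)$ we have $\Lambda_2=\theta^{-1}\arccosh(\sec\theta)$. As $\kappa\to\infty$ this is $1+\theta^2/6+O(\theta^4)$. As $\kappa\downarrow1$ we have $\theta\to\pi/2$ and $\cos\theta\sim\pi(\kappa-1)/8$. Both claims about $\Lambda_2$ follow.

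For a trial value $D=d^2$, the two integrals in \eqref{eq:L3} are
\[
I_1=\frac12\int_0^1\sqrt{\frac{D-\mu}{(1-\mu)(\kappa-\mu)}}\,d\mu,\qquad I_2=\frac12\int_\kappa^D\sqrt{\frac{D-\mu}{(\mu-1)(\mu-\kappa)}}\,d\mu .
\]
By the monotonicity noted after \eqref{eq:L3}, $I_1-I_2$ is positive when $D$ is below the true value and negative when it is above.

\emph{Large $\kappa$.} Put $\Delta=D-\kappa$. Since $\frac12\int_0^1(1-\mu)^{-1/2}d\mu=1$ and $\int_\kappa^D\sqrt{(D-\mu)/(\mu-\kappa)}\,d\mu=\pi\Delta/2$,
\[
\sqrt{1+\frac\Delta\kappa}\le I_1\le\sqrt{1+\frac\Delta{\kappa-1}},\qquad\frac{\pi\Delta}{4\sqrt{\kappa-1+\Delta}}\le I_2\le\frac{\pi\Delta}{4\sqrt{\kappa-1}} .
\]
At $\Delta=2\sqrt\kappa$ we have $I_1\to1$ and $I_2\to\pi/2$, so the true $\Delta$ is smaller for large $\kappa$. The equation $I_1=I_2$ then gives $\Delta=4\sqrt\kappa/\pi+O(1)$. Hence $\Lambda_3=I_1=1+2/(\pi\sqrt\kappa)+O(1/\kappa)$.

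\emph{$\kappa$ near one.} Put $\delta=\kappa-1$ and $D=1+\beta^2$ with $\beta>0$ fixed. Substituting $\mu=1-s$ in $I_1$ and $\mu=\kappa+s$ in $I_2$,
\[
2(I_1-I_2)=\int_0^\infty\frac{\sqrt{\beta^2+s}\;\mathbf 1\{s<1\}-\sqrt{(\beta^2-\delta-s)_+}}{\sqrt{s(s+\delta)}}\,ds .
\]
The numerator has bounded support and is $O(s+\delta)$ near $s=0$. The integrand is therefore $O(s^{-1/2})$, uniformly for small $\delta$. By dominated convergence, as $\delta\to0$ the integral tends to
\[
\mathrm{p.v.}\int_0^D\frac{\sqrt{D-\mu}}{1-\mu}\,d\mu=\mathrm{p.v.}\int_0^{\sqrt D}\frac{2t^2}{t^2-\beta^2}\,dt=2\sqrt{1+\beta^2}-2\beta\arcsinh\beta .
\]
This limit is strictly decreasing in $\beta$ and vanishes at $\beta_*$. The true $D$ thus tends to $1+\beta_*^2$. Finally, $2I_1=\beta\log(1/\delta)+O(1)$ locally uniformly in $\beta>0$, which gives $\Lambda_3\sim\frac{\beta_*}2\log(1/\delta)$.
\end{proof}

\end{document}
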